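# Exact Equivalence of Nonlinear and Weighted Product Kernels in High-Dimensional Linear Mixed-Effects Models with Applications in Identifying Genetic Heritability

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial and Gaussian kernels are used in linear mixed models to describe nonlinear genetic effects, whereas weighted product kernels describe additive ones. We ask when a nonlinear kernel matrix is, after the fixed effects are removed, exactly a weighted product kernel of the same genotypes. For $n$ individuals and $p$ single-nucleotide polymorphisms (SNPs), we prove that this event has a sharp threshold in $n^2/(2p)$. We determine the threshold under linkage disequilibrium within blocks of any fixed size, with or without a bound on the ratio of the weights. It depends on the kernel through one number and on the genotype distribution through the squared correlations between SNPs. Below it, the two kernels have identical restricted likelihoods for every phenotype. As an application, we find the heritability values that are exactly compatible with a given covariance matrix when the weights are unknown.

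**Keywords:** mixed effects models; restricted maximum likelihood; kernel matrix; linkage disequilibrium; identifiability; phase transition

**MSC:** 62J10; 60B20; 60D05

## 1. Introduction

Heritability is often estimated from unrelated individuals by fitting a linear mixed model whose covariance is built from SNP genotypes [1]. The analyst must decide how to weight the SNPs, and this decision can change the estimate considerably [2,3]. The analyst may also replace the linear measure of similarity by a nonlinear kernel. These choices are usually regarded as separate, since reweighting keeps the model additive and a nonlinear kernel introduces interactions.

Both choices are instances of the model

$$y=X\beta+a+\epsilon,\qquad a\sim\mathcal N_n(0,\sigma_a^2K),\qquad \epsilon\sim\mathcal N_n(0,\sigma_\epsilon^2I),$$

where $a$ and $\epsilon$ are independent and $K$ is computed from the $n\times p$ standardized genotype matrix $G$. Jiang et al. [4] analyzed restricted maximum likelihood (REML) for $K=p^{-1}GG^T$ with $n\asymp p$. Shen and Lu [5] studied its consistency for inner-product kernels, Euclidean distance kernels, and the weighted product kernels

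$$H(w)=p^{-1}G\operatorname{diag}(w)G^T,\qquad \delta\le w_j\le1 .$$

Their data have $n=1985$ and $p=4{,}898{,}519$, so there are more weights than entries in the kernel matrix. This suggests asking whether their three classes are different at all. **When is a polynomial or Gaussian kernel exactly a weighted product kernel?**

El Karoui [6] approximated such kernels by a product kernel, a low-rank matrix, and a multiple of the identity. His result does not answer the question, because the identity term is of order one and the remainder is not zero. Both must be reproduced by the weights.

The closest results on exact nonnegative combinations of random rank-one matrices come from other fields. Chen et al. [7] bounded the probability that the identity is such a combination. For recovering the weights, Fengler and Jung [8] proved restricted isometry bounds, and Chen et al. [9] gave a criterion that can be evaluated numerically. Luo et al. [10] derived a sharp curve in a surrogate model, subject to a universality conjecture. These works concern independent columns, which excludes linkage disequilibrium (LD), and they do not consider nonlinear kernels.

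In this paper, we find the sharp threshold for exact representation, allowing LD and constraints on the weights. The method owes much to work on the related problem of ellipsoid fitting, solved approximately in [11] and exactly in [12–14]. From [12,15] we take the idea of retaining the low-rank part of a quadratic form and replacing only the remainder by a Gaussian variable. The free energy comparison follows [11,16]. The versions needed for discrete, dependent SNPs are proved here.

Section 2 gives the setting, the cited tools, and the main theorems. Section 3 evaluates the thresholds and applies them to heritability. Section 4 discusses their scope, and Appendix A contains the proofs.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\circ$ for the entrywise product. The average of the coordinates of $x$ is $\bar x$, and $\mathbf 1$ is a vector of ones. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

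## 2. Materials and Methods

### 2.1. The Genotype Model and REML Equivalence

The SNPs form $m$ blocks of a fixed size $L$, so $p=mL$. Let $\xi_{ib}\in\mathbb R^L$ contain the genotypes of individual $i$ in block $b$. We assume the following throughout.

1. The $\xi_{ib}$ are independent, with mean zero and a fixed positive definite covariance matrix $R$ with unit diagonal.
2. $|G_{ij}|\le C$ and $\operatorname{Var}(G_{ij}^2)\ge c$ for all $i,j$.
3. $n^2/(2p)\to\tau\in(0,\infty)$.
4. $X$ is nonrandom, its rank $q$ is bounded, and its column space contains $\mathbf 1$.

Condition 2 holds under Hardy–Weinberg equilibrium when minor allele frequencies are bounded away from zero. The blocks need not be identically distributed. Several LD patterns can be combined by taking $R$ block diagonal.

Put $D=R\circ R$, which is positive definite, and $\|y\|_D^2=y^TDy$. For $x\in\mathbb R^p$ with blocks $x_b$, put $\|x\|_D^2=\sum_b\|x_b\|_D^2$. A vector in $\mathbb R^L$ is identified with its $m$-fold repetition in $\mathbb R^p$.

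Let $P$ be the orthogonal projection onto the complement of the column space of $X$. We write

$$K\simeq K'\quad\text{if}\quad PKP=PK'P.$$

REML uses the data only through $Py$. Hence equivalent kernels give the same restricted likelihood for all $y$, $\sigma_a^2$ and $\sigma_\epsilon^2$. A common factor in the weights can be absorbed into $\sigma_a^2$, so the admissible weights form the convex cone

$$\mathcal C_\delta=\{w\in[0,\infty)^p:\ \min_jw_j\ge\delta\max_jw_j\},\qquad 0\le\delta<1 .$$

The case $\delta>0$ corresponds to [5], and $\delta=0$ allows all nonnegative weights.

### 2.2. A Review on Comparison and Concentration Inequalities

We use Gordon's inequality [17] in the form of [18, Theorem 3].

**Theorem 1 (Gaussian Min–Max Inequality).** *Let $\mathsf G$, $g$, $h$ have independent standard normal entries. Let $\mathcal A,\mathcal B$ be compact and $\Psi$ continuous. For every real $t$,*

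$$\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\{b^T\mathsf Ga+\Psi(a,b)\}<t\Big)\le2\,\mathbb P\Big(\min_{a\in\mathcal A}\max_{b\in\mathcal B}\{\|a\|g^Tb+\|b\|h^Ta+\Psi(a,b)\}\le t\Big).$$

The next statement is a special case of Adamczak et al. [19, Theorem 3.2].

**Theorem 2 (Sparse Sums of Independent Vectors).** *Let $X_1,\dots,X_m\in\mathbb R^N$ be independent and centered. Suppose that, for some $A\ge1$, $\|X_b\|<A\sqrt N$ and $\|y^TX_b\|_{\psi_1}\le A$ for all unit vectors $y$. Let $0<\theta<1/4$ and $1\le k\le m$ satisfy $k\log^2(2m/(\theta k))\le\theta^2N$. With probability at least $1-e^{-c\sqrt k}$,*

$$\Big|\sum_{b\ne b'}z_bz_{b'}X_b^TX_{b'}\Big|\le CA^2\theta N$$

*for all unit vectors $z$ with at most $k$ nonzero entries. Here $c,C$ are absolute constants.*

Denote the columns of $G$ by $g_j$, or by $g_{bl}$ for SNP $l$ of block $b$. For a symmetric matrix $S$, define $Q_b(S)\in\mathbb R^L$ and $\mathcal P(S)$ by

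$$Q_{bl}(S)=\frac{g_{bl}^TSg_{bl}-\operatorname{tr}S}{\sqrt2},\qquad \mathcal P(S)=PSP-\frac{\operatorname{tr}(PS)}{n-q}P .$$

The map $\mathcal P$ is an orthogonal projection, and $\mathcal P(I)=0$. A direct variance calculation and the Hanson–Wright inequality [20] give

$$\mathbb EQ_{bl}(S)=0,\qquad \operatorname{Var}Q_{bl}(S)\ge c\|S\|_F^2,\qquad\|Q_{bl}(S)\|_{\psi_1}\le C\|S\|_F. \tag{1}$$

The following lemma adapts the restricted isometry argument of [8,19] to dependent SNPs.

**Lemma 1.** *W.h.p., $\|Pg_j\|^2=n(1+o(1))$ uniformly in $j$, and for all symmetric $S$ and all $x\in\mathbb R^p$,*

$$\sum_b\|Q_b(S)\|^2\le Cm\|S\|_F^2, \tag{2}$$

$$\|x\|\le\frac Cn\Big\|\sum_jx_j\mathcal P(g_jg_j^T)\Big\|_F+\frac C{\sqrt p}\|x\|_1. \tag{3}$$

### 2.3. Thresholds for Exact Representation of Kernel Matrices

Let $Z\sim\mathcal N_L(0,D)$. Let $\mathcal W_\delta$ consist of the square-integrable functions $W=W(Z)\in[0,\infty)^L$ with $\mathbb E\bar W=1$. When $\delta>0$, we also require that $W$ take values in $[\delta M,M]^L$ for some constant $M$. For $u\in[0,\infty)^L$ with $\bar u\ne1$, define

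$$\tau_\delta(u)=\sup_{W\in\mathcal W_\delta}\frac{(\mathbb EZ^TW)^2}{L\,\mathbb E\|W-u\|_D^2}. \tag{4}$$

For a scalar $\rho$, we abbreviate $\tau_\delta(\rho\mathbf 1)$ to $\tau_\delta(\rho)$.

#### 2.3.1. Weighted Product Kernel

The main theorem determines when a change of weights can absorb a multiple of the identity. Both conclusions are stable under perturbations that depend on $G$.

**Theorem 3.** *Let $0\le\delta<1$, let $u\in[0,\infty)^L$ with $\bar u\ne1$, and put $T_u=H(u)+(1-\bar u)I$.*

1. *If $\tau<\tau_\delta(u)$, there is $c>0$ such that w.h.p. every symmetric matrix within Frobenius distance $c$ of $T_u$ equals $H(w)$ for some $w\in\mathcal C_\delta$.*
2. *If $\tau>\tau_\delta(u)$, there is $c>0$ such that w.h.p. $\|P(H(w)-T_u)P\|_F\ge c$ for all $w\in\mathcal C_\delta$.*

#### 2.3.2. Inner-Product Kernel Matrices

**Theorem 4.** *Let $K$ be obtained by applying $f$ entrywise to $p^{-1}GG^T$, where $f$ is $C^2$ near $0$ and $C^1$ near $1$. Suppose that*

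$$s=f(1)-f(0)>0,\qquad\rho=f'(0)/s\in[0,1).$$

*Then*

$$\mathbb P\big(K\simeq H(w)\text{ for some }w\in\mathcal C_\delta\big)\longrightarrow\begin{cases}1,&\tau<\tau_\delta(\rho),\\0,&\tau>\tau_\delta(\rho).\end{cases} \tag{5}$$

The hypotheses hold for every polynomial of degree at least two with nonnegative coefficients.

#### 2.3.3. Euclidean Distance Kernel Matrices

**Theorem 5.** *Let $K_{ik}=f(p^{-1}\|G_{i\cdot}-G_{k\cdot}\|^2)$, where $f$ is $C^2$ near $2$. Suppose that*

$$s=f(0)-f(2)>0,\qquad\rho=-2f'(2)/s\in[0,1).$$

*Then (5) holds.*

This covers the Gaussian kernels $f(x)=e^{-\theta x}$, $\theta>0$. In both theorems, $\rho$ is the share of the centered kernel's variance carried by its linear term.

## 3. Results

### 3.1. Explicit Thresholds

For $t\in\mathbb R$, consider the quadratic program on a single block,

$$w_t=\arg\max_{w\in[0,\infty)^L}\{2(Z+t\mathbf 1)^Tw-w^TDw\}.$$

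Let $d(t)$ be the expected fraction of nonzero coordinates of $w_t$, and let $\omega(t)=\mathbb E\bar w_t>0$. Without the noise $Z$, the optimality condition is $Dw=t\mathbf 1$ on the support of $w$, the equation that motivates the LD-adjusted weights of [2]. The number $Ld(0)$ is the statistical dimension [21] of the cone $D^{1/2}[0,\infty)^L$. The entries of $D\mathbf 1$ are the LD scores [22].

**Proposition 1.**

1. *We have $\tau_\delta(u)\le1$, and $\tau_\delta(u)\uparrow\tau_0(u)$ as $\delta\downarrow0$. The function $\tau_\delta(\rho)$ is nondecreasing on $[0,1)$ and tends to $1$ as $\rho\to1$ from either side.*
2. *For every $R$, $\tau_0(0)=d(0)\le1/2$.*
3. *Suppose that all LD scores equal $\ell$. For $\rho\ge0$, $\rho\neq1$, the equation*
$$t=\rho(2-\rho)\,\ell\,\omega(t) \tag{6}$$
*has a solution, and $\tau_0(\rho)=d(t)$ at any solution. Moreover, $\tau_0(\rho)$ is a strictly decreasing function of $|1-\rho|$.*
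4. *Suppose that all correlations within a block equal $r\in(0,1)$. Then*
$$d(0)=\frac14+\frac{\arccos(r^2)}{2\pi}\quad\text{for }L=2,\qquad Ld(0)\sim2(r^{-2}-1)\log L\quad\text{as }L\to\infty .$$

Thus, when $\tau<d(0)$, each kernel in Theorems 4 and 5 is w.h.p. equivalent to a weighted product kernel. For this purpose, a large equicorrelated block is worth about $4(r^{-2}-1)\log L$ independent SNPs. The usual effective number of SNPs in that block, $L^2/\mathbf 1^TD\mathbf 1$, stays bounded, so it does not determine the threshold.

Without LD, $d(t)=\Phi(t)$ and $\omega(t)=\varphi(t)+t\Phi(t)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Table 1 lists the resulting thresholds. The endpoint $1/2$ is the value suggested by Wendel's theorem for symmetric random vectors [23].

**Table 1.** Rounded thresholds from (6), without LD and with $\delta=0$. The representation exists when $p/n^2$ exceeds the critical value.

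| Kernel | $\rho$ | $\tau_0(\rho)$ | Critical $p/n^2$ |
|---|---|---|---|
| Inner-product, $f(x)=(1+x)^2$ | $2/3$ | 0.81 | 0.62 |
| Gaussian, $f(x)=e^{-x/2}$ | $1/(e-1)$ | 0.75 | 0.66 |
| Inner-product, $f(x)=(1+x)^3$ | $3/7$ | 0.67 | 0.74 |
| Inner-product, $f(x)=x^2$ | $0$ | 0.50 | 1.00 |

### 3.2. Identification of Heritability

Let $V=\sigma_a^2K+\sigma_\epsilon^2I$ be the true covariance matrix, scaled to unit phenotypic variance as follows.

- If $K=H(w^0)$ with $w^0\in[0,\infty)^L$, put $v=\sigma_a^2w^0$ and assume $\bar v+\sigma_\epsilon^2=1$.
- If $K$ is as in Theorem 4 or 5, put $v=\sigma_a^2s\rho\mathbf 1$ and assume $\sigma_a^2s+\sigma_\epsilon^2=1$.

In both cases $h_A=\bar v$ is the additive share of the variance. Call a heritability $h\in(0,1]$ *compatible* if $V\simeq H(w)+(1-h)I$ for some $w\in\mathcal C_\delta$. By convexity, the compatible values form an interval, possibly empty. A compatible model gives exactly the true distribution of $Py$, so independent replicates of the trait on the same genotypes cannot distinguish the two.

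**Corollary 1.** *A fixed $h\ne h_A$ is w.h.p. compatible if $\tau<\tau_\delta(v/h)$, and w.h.p. incompatible if $\tau>\tau_\delta(v/h)$. If $v=h_A\mathbf 1$ with $0<h_A<1$, the following also hold.*

1. *For every $R$ and $\delta$, each fixed $h\ne h_A$ is w.h.p. incompatible when $\tau>1$. When $\tau<1$, a fixed neighborhood of $h_A$ is w.h.p. compatible.*
2. *Let $\delta=0$ and $\tau<1$, and let all LD scores equal $\ell$. Choose $t$ with $d(t)=\tau$, and put $\kappa=\{1-t/(\ell\omega(t))\}^{1/2}$. The endpoints of the compatible interval converge in probability to*
$$\frac{h_A}{1+\kappa}\qquad\text{and}\qquad\min\Big\{1,\frac{h_A}{(1-\kappa)_+}\Big\},$$
*where $h_A/0=\infty$.*

Identification therefore begins to fail at $p\sim n^2/2$ whatever the LD, while LD governs the width of the interval. For example, take $h_A=0.4$ without LD. The limiting interval is approximately $[0.31,0.56]$ at $p=0.6n^2$ and $[0.25,0.96]$ at $p=0.75n^2$.

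## 4. Discussion

When $p$ is of order $n^2$, the choice of SNP weights and the choice of a nonlinear kernel can no longer be treated separately. Below the threshold, an additive model reproduces the restricted likelihood of a polynomial or Gaussian kernel model exactly. Its weights can be found by linear programming.

These weights depend on the observed genotypes, although not on the phenotype. The results therefore concern identifiability conditional on $G$. They do not conflict with consistency results for prespecified weights and $n\asymp p$.

The dimensions of the data in [5] give $n^2/(2p)\approx0.40$, below the critical value one in Corollary 1. We have not reanalyzed those data, and our model is an idealization of them. Growing LD blocks, rare variants, and covariates computed from $G$ are not covered, nor is the behavior exactly at the threshold.

## Appendix A. Mathematical Proofs of the Main Results

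### Appendix A.1. Proof of Lemma 1

**Proof.** By Hoeffding's inequality, w.h.p. and uniformly in the indices,

$$g_{bl}^Tg_{bl'}=nR_{ll'}+O(\sqrt{n\log n}),\qquad\|(I-P)g_j\|^2=O(\log n).$$

This proves the first claim.

Let $\phi_j$ denote either $g_jg_j^T-I$ for all $j$, or $\mathcal P(g_jg_j^T)$ for all $j$. In both cases, the preceding estimates give

$$\langle\phi_{bl},\phi_{bl'}\rangle=n^2(D_{ll'}+o(1)) \tag{A1}$$

uniformly. As vectors in $\mathbb R^{n^2}$, the $\phi_j$ are centered, have norm $O(n)$, and have bounded $\psi_1$ marginals by (1).

Let $\pi$ select one SNP $\pi(b)$ from each block. The selected vectors are independent. Put

$$B_\pi=\sup_z\Big|\sum_{b\ne b'}z_bz_{b'}\langle\phi_{b\pi(b)},\phi_{b'\pi(b')}\rangle\Big|,$$

where $z$ ranges over unit vectors with at most $k=\lfloor\varepsilon m\rfloor$ nonzero entries. Given $\theta$, Theorem 2 applies for a small fixed $\varepsilon$. It gives $B_\pi\le C\theta n^2$ except with probability $e^{-cn}$. Since always $B_\pi=O(n^4)$, we have $\mathbb E(B_\pi-C\theta n^2)_+\to0$ uniformly in $\pi$. By Markov's inequality, the average of $B_\pi$ over all selections is w.h.p. at most $2C\theta n^2$.

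Two SNPs in different blocks are both chosen by a fraction $L^{-2}$ of the selections. Hence, if $x$ is supported on at most $k$ blocks, the terms of $\|\sum_jx_j\phi_j\|_F^2$ that involve different blocks sum to at most $2CL^2\theta n^2\|x\|^2$ in absolute value. For small $\theta$, (A1) now gives

$$cn\|x\|\le\Big\|\sum_jx_j\phi_j\Big\|_F\le Cn\|x\| \tag{A2}$$

for all such $x$. Splitting a general $x$ into $\lceil m/k\rceil$ pieces extends the upper bound to all $x$. Its dual form, for the first choice of $\phi_j$, is (2).

For (3), let $x'$ retain the $k$ blocks of $x$ with the largest norms. Then $\|x-x'\|\le\|x\|_1/\sqrt k$. With the second choice of $\phi_j$, apply the lower bound in (A2) to $x'$ and the upper bound to $x-x'$. $\square$

### Appendix A.2. Gaussian Replacement

Let $\mathbb S_0$ be the space of symmetric $n\times n$ matrices with zero diagonal. Identify it isometrically with $\mathbb R^{N_0}$, where $N_0=n(n-1)/2$, and note that $N_0/m\to L\tau$. Put $\eta=4/\sqrt{\log n}$. For a symmetric $B$, let

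$$\mathcal F(B)=\{F\in\mathbb S_0:\ \|F\|_F\le1,\ \|F\|\le\eta,\ |\langle F,B\rangle|\le\eta\}.$$

Define $\Gamma_b(F)=D^{1/2}\mathsf G_bF$, where the $\mathsf G_b$ are $L\times N_0$ standard Gaussian matrices, independent of each other and of $G$. On $\mathbb S_0$, both $Q_b$ and $\Gamma_b$ have covariance function $\langle F,F'\rangle D$. The usual bound on the norm of a Gaussian matrix gives, w.h.p.,

$$\sum_b\|\Gamma_b(F)\|^2\le Cm\|F\|_F^2\qquad\text{for all }F\in\mathbb S_0. \tag{A3}$$

**Lemma A1.** *There is a nonrandom set $\mathcal B_n$ of symmetric matrices of Frobenius norm at most $3$, with $\log|\mathcal B_n|=o(m)$, that has the following property. Every symmetric $S$ with $\|S\|_F\le1$ satisfies $\|S-B-F\|_F\le1/n$ for some $B\in\mathcal B_n$ and $F\in\mathcal F(B)$.*

**Proof.** Order the eigenvalues $\lambda_k$ of $S-\operatorname{diag}S$ by decreasing modulus. Since $\sum_k\lambda_k^2\le1$ and $\sum_{k\le\sqrt n}k^{-1}\ge\frac12\log n$, some $k\le\sqrt n$ has $k\lambda_k^2\le2/\log n$.

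Write $S-\operatorname{diag}S=S_1+S_2$, where $S_1$ is the spectral part belonging to the first $k-1$ eigenvalues. Put $F=S_2-\operatorname{diag}S_2$. Then $\|F\|_F\le1$, $\|F\|\le2|\lambda_k|\le\eta$, and

$$|\langle F,S-F\rangle|=|\langle F,S_1\rangle|\le2|\lambda_k|\sqrt k\le\sqrt{8/\log n}.$$

The matrix $S-F$ is the sum of a matrix of rank at most $\sqrt n$ and Frobenius norm at most $1$, and a diagonal matrix of Frobenius norm at most $2$. Such sums have a $1/n$-net $\mathcal B_n$ with $\log|\mathcal B_n|=O(n^{3/2}\log n)$. Take $B$ to be the net point nearest to $S-F$. $\square$

**Lemma A2.** *Fix $k$ and a bounded continuous function on $\mathbb R^{L(k+1)}$. Its expectations at*

$$(Q_b(B),Q_b(F_1),\dots,Q_b(F_k))\quad\text{and}\quad(Q_b(B),\Gamma_b(F_1),\dots,\Gamma_b(F_k))$$

*differ by $o(1)$, uniformly over $b$, $\|B\|_F\le3$ and $F_1,\dots,F_k\in\mathcal F(B)$.*

**Proof.** Both families are tight. By passing to subsequences, it suffices to compare their characteristic functions at a fixed argument.

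Stack the independent, bounded, isotropic vectors $\zeta_i=R^{-1/2}\xi_{ib}$ into $\zeta\in\mathbb R^{nL}$. A fixed linear combination of the coordinates of $Q_b(B)$ has the form $\zeta^TY\zeta-\operatorname{tr}Y$, with $Y=B\otimes\Theta_0$. A fixed linear combination of the coordinates of the $Q_b(F_a)$ has the form $\zeta^TU\zeta$, with $U=\sum_aF_a\otimes\Theta_a$. Here the $\Theta_a$ are fixed symmetric $L\times L$ matrices. Thus $U$ has zero diagonal blocks, $\|U\|+|\langle U,Y\rangle|=O(\eta)$, and $\|U\|_F+\|Y\|_F=O(1)$.

For $t\in[0,1]$, put $M=Y+tU$, $\Xi=\zeta^TM\zeta-\operatorname{tr}M$ and $\chi(t)=\mathbb Ee^{\mathrm i\Xi}$. Let $M^\circ$ be $M$ with its diagonal blocks $M_{ii}$ removed, and set

$$a_i=(U\zeta)_i,\qquad c_i=(M^\circ\zeta)_i,\qquad\Delta_i=2\zeta_i^Tc_i+\zeta_i^TM_{ii}\zeta_i .$$

Let $\nu_i$ be the Frobenius norm of block row $i$ of $M$, so that $\sum_i\nu_i^2=O(1)$. The $L^4$ norm of $a_i$ is $O(\eta)$, and those of $c_i$ and $\Delta_i$ are $O(\nu_i)$.

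None of $a_i$, $c_i$, $\Xi-\Delta_i$ involves $\zeta_i$. Hence $\mathbb E[\zeta_i^Ta_ie^{\mathrm i(\Xi-\Delta_i)}]=0$, and Taylor's formula gives

$$\mathbb E[\zeta^TU\zeta\,e^{\mathrm i\Xi}]=\sum_i\mathbb E[\zeta_i^Ta_i\,e^{\mathrm i\Xi}(1-e^{-\mathrm i\Delta_i})]=\mathrm i\,\mathbb E[\Omega e^{\mathrm i\Xi}]+O(\eta),$$

where $\Omega=\sum_i(\zeta_i^Ta_i)\Delta_i$. With $y_i=(\zeta_i^TM_{ii}\zeta_i)\zeta_i$ stacked into $y$, we have

$$\Omega=2\zeta^TUM^\circ\zeta+\zeta^TU\,\mathbb Ey+\sum_iT_i,\qquad T_i=2a_i^T(\zeta_i\zeta_i^T-I)c_i+a_i^T(y_i-\mathbb Ey_i).$$

The first term has mean $2\langle U,M\rangle$ and variance $O(\|UM^\circ\|_F^2)=O(\eta^2)$. The second has $L^2$ norm $O(\eta)$.

Each $T_i$ is a sum of functions of at most three of the vectors $\zeta_1,\dots,\zeta_n$, and its integral over $\zeta_i$ vanishes. Its Hoeffding decomposition therefore involves only index sets that contain $i$ and have at most three elements. Each index set occurs for at most three values of $i$, so

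$$\mathbb E\Big(\sum_iT_i\Big)^2\le3\sum_i\mathbb ET_i^2=O(\eta^2).$$

It follows that $\chi'(t)=-2t\|U\|_F^2\chi(t)+O(\eta)$. Hence $\chi(1)=\chi(0)e^{-\|U\|_F^2}+O(\eta)$. Since $\operatorname{Var}(\zeta^TU\zeta)=2\|U\|_F^2$, this is the required comparison. $\square$

**Lemma A3.** *Fix $C_0$ and a continuous $\psi:\mathbb R^L\to\mathbb R$ that is bounded below and satisfies $\psi(y)\le C(1+\|y\|^2)$. Let $\|B\|_F\le3$, and let $\mathcal F\subset\mathcal F(B)$ be nonempty with $\log|\mathcal F|\le C_0m$. Put*

$$\mathcal M=\min_{F\in\mathcal F}\frac1m\sum_b\psi(Q_b(B)+Q_b(F)),\qquad\mathcal M^\Gamma=\min_{F\in\mathcal F}\frac1m\sum_b\psi(Q_b(B)+\Gamma_b(F)).$$

*Uniformly over nonrandom $B$ and $\mathcal F$, we have $\mathbb E\mathcal M-\mathbb E\mathcal M^\Gamma\to0$, and both variances are $O(1/m)$. If $\psi$ is bounded, then $\mathbb P(|\mathcal M-\mathbb E\mathcal M|>t)\le2e^{-ct^2m}$.*

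**Proof.** We may assume $\psi\ge0$. Write $\psi_b(F)$ for the $b$th summand. Replacing either minimum by

$$-\frac1{\beta m}\log\sum_{F\in\mathcal F}\exp\Big(-\beta\sum_b\psi_b(F)\Big)$$

changes it by at most $C_0/\beta$.

Fix $\beta$, and replace $Q_b(F)$ by $\Gamma_b(F)$ one block at a time. Conditionally on the other blocks, the change in expectation has absolute value $(\beta m)^{-1}|\mathbb E\log A-\mathbb E\log A'|$, where

$$A=\int e^{-\beta\psi(Q_b(B)+Q_b(F))}\,d\nu(F),\qquad A'=\int e^{-\beta\psi(Q_b(B)+\Gamma_b(F))}\,d\nu(F),$$

and $\nu$ is a probability measure on $\mathcal F$ determined by the other blocks.

By Lemma A2, $\mathbb EA^k-\mathbb EA'^k\to0$ for each $k$, uniformly in $b$, $B$ and $\nu$. Since $A,A'\in(0,1]$, polynomial approximation gives the same conclusion for the function $\log(\cdot\vee e^{-\Lambda})$. Jensen's inequality gives $0\le-\log A\le\beta\int\psi_b\,d\nu$, which has a bounded second moment by (1). The same holds for $A'$. Removing the truncation thus costs $O(1/\Lambda)$, so $\mathbb E\log A-\mathbb E\log A'\to0$ uniformly. Summing over $b$ and then letting $\beta\to\infty$ proves the first claim.

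Let $\mathcal M_{-b}$ be the minimum with summand $b$ omitted, attained at $F_{-b}$. Then $0\le\mathcal M-\mathcal M_{-b}\le\psi_b(F_{-b})/m$, and $F_{-b}$ is independent of block $b$. The Efron–Stein inequality gives the variance bound, and likewise for $\mathcal M^\Gamma$. The last claim is the bounded differences inequality; see [24] for both inequalities. $\square$

### Appendix A.3. Proof of Theorem 3

For a square-integrable $W=W(Z)$, put

$$J(W)=\mathbb EZ^TW-\big(L\tau\,\mathbb E\|W-u\|_D^2\big)^{1/2}.$$

This functional is concave and continuous in $L^2$.

**Proof of part 1.**

*Step 1: Reduction to a support function.* By (4), some $W\in\mathcal W_\delta$ has $J(W)>0$, after replacing $W(Z)$ by $W(-Z)$ if necessary. If $\delta=0$, truncation and rescaling allow us to take $W$ bounded. In all cases $W$ then takes values in $[\delta M,M]^L$ for some $M$. Since $W$ is not constant, $\delta M<1<M$. Mixing $W$ slightly with $\mathbf 1$, we may assume that its values lie in a compact subset of $(\delta M,M)^L$.

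Define

$$\psi(y)=\max_{w\in[\delta M,M]^L}(w-u)^Ty,\qquad\mathcal G(S,\mu)=\frac1m\sum_b\psi(Q_b(S)+\mu\mathbf 1)-\mu L(1-\bar u).$$

The compact convex set $\{H(w)-T_u:w\in[\delta M,M]^p\}$ has support function

$$S\longmapsto\frac{\sqrt2}L\,\mathcal G\big(S,\operatorname{tr}S/\sqrt2\big).$$

It contains a ball of radius $c$ about zero if this function is at least $c\|S\|_F$. By homogeneity, it suffices to prove that w.h.p.

$$\mathcal G(S,\mu)\ge c\qquad\text{whenever }\|S\|_F+|\mu|=1. \tag{A4}$$

*Step 2: The Gaussian problem.* Fix $\|B\|_F\le3$, $|\mu|\le1$, and a nonempty finite $\mathcal F\subset\mathcal F(B)$ whose elements satisfy

$$\|B\|_F+\|F\|_F+|\mu|\ge1/2. \tag{A5}$$

Put $Y_b=Q_b(B)+\mu\mathbf 1$. We claim that, for a constant $c_1>0$,

$$\min_{F\in\mathcal F}\frac1m\sum_b\psi(Y_b+\Gamma_b(F))-\mu L(1-\bar u)\ge c_1 \tag{A6}$$

with probability tending to one, uniformly in $B,\mu,\mathcal F$.

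Apply Theorem 1 conditionally on $G$. The auxiliary problem is

$$\min_{F\in\mathcal F}\ \max_{x+u\in[\delta M,M]^p}\frac1m\Big\{\sum_bx_b^TY_b+\|F\|_F\sum_bx_b^Tz_b+\|x\|_D\,h^TF\Big\}-\mu L(1-\bar u),$$

where $z_b\sim\mathcal N_L(0,D)$ and $h\sim\mathcal N_{N_0}(0,I)$ are independent. For small fixed $\varepsilon>0$, the choice

$$x_b=W(z_b)-u+\varepsilon\operatorname{sign}(Y_b)$$

is feasible. Independence and Chebyshev's inequality give, uniformly in $B$ and $\mu$,

$$\frac1m\sum_bx_b^TY_b=\mu L(1-\bar u)+\frac\varepsilon m\sum_b\mathbb E\|Y_b\|_1+o_p(1),\qquad\frac1m\sum_bx_b^Tz_b=\mathbb EZ^TW+o_p(1),$$

$$\frac{\|x\|_D\|h\|}m\le\sqrt{L\tau}\Big\{(\mathbb E\|W-u\|_D^2)^{1/2}+\varepsilon L\Big\}+o_p(1).$$

By (1) and the inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$, we have $\mathbb E\|Y_b\|_1\ge c(\|B\|_F+|\mu|)$. The auxiliary value is therefore at least

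$$\min_{F\in\mathcal F}\Big\{\big(J(W)-\varepsilon L\sqrt{L\tau}\big)\|F\|_F+c\varepsilon(\|B\|_F+|\mu|)\Big\}-o_p(1).$$

For small $\varepsilon$, (A5) now proves (A6).

*Step 3: Return to the genotypes.* Let $\psi_\Lambda$ be $\psi$ truncated to $[-\Lambda,\Lambda]$. Then $|\psi(y)-\psi_\Lambda(y)|\le C\|y\|^2/\Lambda$. On the events (2) and (A3), truncation changes every average under consideration by at most $C/\Lambda$. Fix $\Lambda$ so that this is at most $c_1/8$.

Fix a mesh $\varepsilon'>0$, and let $\mu$ range over a finite $\varepsilon'$-net of $[-1,1]$. For each such $\mu$ and each $B\in\mathcal B_n$, let $\mathcal F_{B,\mu}$ be an $\varepsilon'$-net of the elements of $\mathcal F(B)$ satisfying (A5). Discard the empty ones. These nets can be chosen with logarithmic size $O(m)$.

With $\psi_\Lambda$ in place of $\psi$, the left side of (A6) is bounded, so its expectation is at least $7c_1/8-o(1)$. Apply Lemma A3 to $\psi_\Lambda(\cdot+\mu\mathbf 1)$. The corresponding genotype minimum is at least $3c_1/4$ except with probability $2e^{-cm}$. There are only $e^{o(m)}$ pairs $(B,\mu)$. After a union bound and removal of the truncation, w.h.p.

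$$\mathcal G(B+F,\mu)\ge c_1/2\qquad\text{for all these }B,\ \mu\text{ and }F\in\mathcal F_{B,\mu}.$$

By Lemma A1, every pair in (A4) lies within $2\varepsilon'+1/n$ of one of these pairs. By (2), $\mathcal G$ has a Lipschitz constant independent of $n$ and $\varepsilon'$. Choosing $\varepsilon'$ small proves (A4). $\square$

**Proof of part 2.** Since $\bar u\ne1$, the denominator in (4) is bounded away from zero. Thus $\tau>\tau_\delta(u)$ gives a constant $c_2>0$ with

$$J(W)\le-c_2\qquad\text{for all }W\in\mathcal W_\delta. \tag{A7}$$

*Step 1: Restricting the weights.* Work on the event of Lemma 1. We need only consider $w\in\mathcal C_\delta$ with $\|P(H(w)-T_u)P\|_F\le1$. The trace of this matrix is at most $\sqrt n$ in absolute value. Since $w\ge0$ and $\|Pg_j\|^2=n(1+o(1))$, it follows that $\bar w=1+o(1)$. Also,

$$\mathcal P(H(w)-T_u)=p^{-1}\sum_j(w_j-u_j)\mathcal P(g_jg_j^T).$$

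Hence (3), applied to $w-u$, gives $\|w\|^2\le Cp$.

Fix a small $\varepsilon>0$ and put $w'=(1-\varepsilon)w/\bar w+\varepsilon\mathbf 1$. With $C$ independent of $\varepsilon$,

$$\bar w'=1,\qquad\|w'\|^2\le Cp,\qquad\|w-w'\|\le(C\varepsilon+o(1))\sqrt p. \tag{A8}$$

If $\delta=0$, set $\mathcal I=[0,\infty)$. If $\delta>0$, let $M=\max_jw_j/\bar w\in[1,1/\delta]$. Then $w'\in[\delta M',M']^p$ for every

$$M'\in[(1-\varepsilon)M+\varepsilon,\ (1-\varepsilon)M+\varepsilon/\delta].$$

This subinterval of $[1,1/\delta]$ has a fixed positive length. So we can choose $M'$ from a fixed finite subset of $(1,1/\delta)$, and we set $\mathcal I=[\delta M',M']$.

In both cases $w'\in\mathcal I^p$, where $\mathcal I$ is one of finitely many nonrandom intervals having $1$ in their interior. It suffices to treat each interval separately.

*Step 2: A separating matrix in the Gaussian problem.* The supremum of $J(W)$ over $\mathcal I^L$-valued $W$ with a prescribed value of $\mathbb E\bar W$ is concave in that value. By (A7), it is at most $-c_2$ at the interior point $1$. A supporting line at that point gives $\mu\in\mathbb R$ such that

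$$J(W)+\mu L(\mathbb E\bar W-1)\le-c_2 \tag{A9}$$

for all square-integrable $\mathcal I^L$-valued $W$. Now define

$$\psi(y)=\max_{v\in\mathcal I^L}\{(v-u)^Ty+\mu L(\bar v-1)-\varepsilon\|v\|^2\}.$$

With constants that may depend on $\varepsilon$, this convex function satisfies $\|\nabla\psi(y)\|\le C_\varepsilon(1+\|y\|)$ and $\psi(y)\ge-C_\varepsilon(1+\|y\|)$. By the minimax theorem, with $F$ ranging over the unit ball of $\mathbb S_0$,

$$\min_F\frac1m\sum_b\psi(\Gamma_b(F))=\max_{v\in\mathcal I^p}\min_F\Big\{\frac1m\sum_b(v_b-u)^T\Gamma_b(F)+\mu L(\bar v-1)-\frac\varepsilon m\|v\|^2\Big\}. \tag{A10}$$

Vectors with $\|v\|^2>C_\varepsilon p$ contribute at most $-c_2$ if $C_\varepsilon$ is large, as is seen by taking $F=0$. On the remaining compact set, apply Theorem 1 to the negative of (A10). Taking $F=-h/\|h\|$ bounds the auxiliary objective from above by

$$\frac1m\sum_b(v_b-u)^Tz_b-\frac{\|h\|\,\|v-u\|_D}m+\mu L(\bar v-1). \tag{A11}$$

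The empirical distribution of the $z_b$ converges in probability to $\mathcal N_L(0,D)$ in the quadratic Wasserstein distance. Given the $z_b$, couple a uniform index $b$ with $Z$ so that $\mathbb E\|z_b-Z\|^2=o_p(1)$, and put $W=\mathbb E[v_b\mid Z]$. By the Cauchy–Schwarz and Jensen inequalities, (A11) is at most the left side of (A9) plus $o_p(1)$, uniformly in $v$. Hence (A10) is w.h.p. at most $-3c_2/4$.

The minimizer of least norm on the left of (A10) has a rotation-invariant distribution in $\mathbb R^{N_0}$. A uniformly distributed unit element of $\mathbb S_0$ has operator norm $O_p(n^{-1/2})$. Therefore this minimizer lies in $\mathcal F(0)$ w.h.p.

*Step 3: Return to the genotypes.* Put $\psi^\Lambda=\max\{\psi,-\Lambda\}$, so that $0\le\psi^\Lambda(y)-\psi(y)\le C_\varepsilon(1+\|y\|^2)/\Lambda$. Choose $\Lambda$ large, and let $\mathcal F$ be a net of $\mathcal F(0)$ with a small fixed mesh and logarithmic size $O(m)$. By (A3) and the gradient bound, w.h.p.

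$$\min_{F\in\mathcal F}\frac1m\sum_b\psi^\Lambda(\Gamma_b(F))\le-c_2/2.$$

Lemma A3 with $B=0$ shows that w.h.p. some $F\in\mathcal F(0)$ has $m^{-1}\sum_b\psi(Q_b(F))\le-c_2/3$. The definition of $\psi$ and (A8) then give

$$\frac1m\sum_b(w'_b-u)^TQ_b(F)\le-c_2/3+C\varepsilon$$

simultaneously for all the vectors $w'\in\mathcal I^p$ from Step 1.

Since $\operatorname{tr}F=0$ and $I-P$ has bounded rank, $\|F-\mathcal P(F)\|_F=O(\eta)$. Using (2) and (A8), we obtain

$$\langle\mathcal P(F),H(w)-T_u\rangle=\frac{\sqrt2}p\sum_b(w_b-u)^TQ_b(\mathcal P(F))\le\frac{\sqrt2}L\Big(-\frac{c_2}3+C\varepsilon+o(1)\Big).$$

Here $C$ and $c_2$ do not depend on $\varepsilon$. The left side is at most $\|P(H(w)-T_u)P\|_F$ in absolute value. Choosing $\varepsilon$ small completes the proof. $\square$

### Appendix A.4. Proofs of Theorems 4 and 5

**Proof.** We use El Karoui's expansion [6], whose remainder is small in Frobenius norm when $p\asymp n^2$. Let $r_{ik}$ be the entries of $H(\mathbf 1)$, and put $e_i=r_{ii}-1$. Each $e_i$, and each $r_{ik}$ with $i\ne k$, is $p^{-1}$ times a sum of $m$ independent, centered, bounded variables. These quantities have second moments $O(p^{-1})$ and fourth moments $O(p^{-2})$. Their largest absolute value tends to zero in probability by Hoeffding's inequality.

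For an inner-product kernel, Taylor's formula gives

$$K=f(0)\mathbf 1\mathbf 1^T+sT_{\rho\mathbf 1}+E,$$

where w.h.p. $|E_{ik}|\le Cr_{ik}^2$ for $i\ne k$ and $|E_{ii}|\le C|e_i|$. Thus $\|E\|_F^2=O_p(n^2/p^2+n/p)=o_p(1)$.

For a distance kernel, the argument of $f$ is $2+e_i+e_k-2r_{ik}$. Hence

$$K=f(2)\mathbf 1\mathbf 1^T+f'(2)(e\mathbf 1^T+\mathbf 1e^T)+sT_{\rho\mathbf 1}+E,$$

where $E_{ii}=0$ and w.h.p. $|E_{ik}|\le C(e_i^2+e_k^2+r_{ik}^2)$ for $i\ne k$. Again $\|E\|_F=o_p(1)$.

Since $P\mathbf 1=0$, both cases give $K/s\simeq T_{\rho\mathbf 1}+E/s$. The set $\mathcal C_\delta$ is a cone, so the two parts of Theorem 3 yield (5). $\square$

### Appendix A.5. Proof of Proposition 1

**Proof.** *Part 1.* We have $\mathbb EZ^TW=\mathbb EZ^T(W-u)$ and $\mathbb EZ^TD^{-1}Z=L$. The Cauchy–Schwarz inequality gives $\tau_\delta(u)\le1$. Truncating, rescaling, and mixing with $\mathbf 1$ show that $\bigcup_{\delta>0}\mathcal W_\delta$ is $L^2$-dense in $\mathcal W_0$. This gives the limit in $\delta$.

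For $\rho<\rho'<1$, put $\theta=(1-\rho')/(1-\rho)$. The map $W\mapsto W'=\theta W+(1-\theta)\mathbf 1$ preserves $\mathcal W_\delta$ and satisfies $W'-\rho'\mathbf 1=\theta(W-\rho\mathbf 1)$. This proves monotonicity.

Finally, take $W=\mathbf 1+\varepsilon U(Z)$, where $U$ is bounded, odd, and $L^2$-close to $D^{-1}Z$. This function is admissible for small $\varepsilon$. As $\rho\to1$, its ratio in (4) tends to $(\mathbb EZ^TU)^2/(L\,\mathbb E\|U\|_D^2)$, which can be made arbitrarily close to one.

*Parts 2 and 3.* The optimality conditions for $w_t$ are

$$Dw_t=Z+t\mathbf 1+\lambda,\qquad\lambda\ge0,\qquad\lambda^Tw_t=0. \tag{A12}$$

The vector $w_t$ is the projection of $D^{-1}(Z+t\mathbf 1)$ onto the orthant in the norm $\|\cdot\|_D$, so it is Lipschitz in $Z+t\mathbf 1$. Where its support is $A$, its nonzero part equals $D_{AA}^{-1}(Z+t\mathbf 1)_A$. Gaussian integration by parts therefore gives

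$$\mathbb EZ^Tw_t=\mathbb E|\operatorname{supp}w_t|=Ld(t).$$

In particular, $d$ and $\omega$ are continuous. Since $D$ has nonnegative entries and unit diagonal, $(w_0)_l>0$ implies $Z_l=(Dw_0)_l>0$. Thus $d(0)\le1/2$.

Suppose that $D\mathbf 1=\ell\mathbf 1$. At $Z=0$ the maximizer is $t_+\mathbf 1/\ell$, so $\omega(t)=t_+/\ell+O(1)$. Hence $t/(\ell\omega(t))$ tends to $-\infty$ as $t\to-\infty$ and to $1$ as $t\to\infty$. Because $\rho(2-\rho)<1$, Equation (6) has a solution.

At a solution, put $U=w_t-\rho\,\omega(t)\mathbf 1$. For any $W\in\mathcal W_0$, (A12) gives

$$\mathbb E(W-\rho\mathbf 1)^TDU=\mathbb EZ^TW+\mathbb E\lambda^TW+L\{t-\rho(2-\rho)\ell\omega(t)\}\ge\mathbb EZ^TW.$$

Equality holds for $W=w_t/\omega(t)$, for which $W-\rho\mathbf 1=U/\omega(t)$. Consequently $\mathbb E\|U\|_D^2=Ld(t)$. By symmetry we may restrict (4) to $\mathbb EZ^TW\ge0$. The Cauchy–Schwarz inequality then shows that the supremum equals $d(t)$ and is attained. For $\rho=t=0$, this calculation does not use equal LD scores, which proves part 2.

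With equal LD scores, every $W\in\mathcal W_0$ satisfies

$$\mathbb E\|W-\rho\mathbf 1\|_D^2=\mathbb E\|W-\mathbf 1\|_D^2+L\ell(1-\rho)^2.$$

Since the supremum is positive and attained, it is strictly decreasing in $|1-\rho|$.

*Part 4.* For $L=2$, the first coordinate of $w_0$ is positive exactly when $Z_1>0$ and $Z_1-r^2Z_2>0$. These two variables have correlation $\sqrt{1-r^4}$, and the normal quadrant probability gives the stated formula.

For general $L$, (A12) gives $Ld(0)=\mathbb E\max_{w\ge0}\{2Z^Tw-w^TDw\}$, and $w^TDw=r^2(\mathbf 1^Tw)^2+(1-r^2)\|w\|^2$. Let $Z_{(k)}$ be the $k$th largest coordinate of $Z$. Dropping the last term gives an upper bound, and using equal weights on the $k$ largest coordinates gives a lower bound:

$$\frac{\mathbb E(Z_{(k)})_+^2}{r^2+(1-r^2)/k}\le Ld(0)\le\frac{\mathbb E(Z_{(1)})_+^2}{r^2}.$$

The coordinates of $Z$ are a common normal variable plus independent $\mathcal N(0,1-r^2)$ variables. For fixed $k$, both numerators are therefore asymptotic to $2(1-r^2)\log L$. Let $L\to\infty$ and then $k\to\infty$. $\square$

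### Appendix A.6. Proof of Corollary 1

**Proof.** By Appendix A.4, $V\simeq T_v+E$ with $\|E\|_F=o_p(1)$. For a weighted product kernel, $E=0$. Therefore

$$h^{-1}\{V-(1-h)I\}\simeq T_{v/h}+E/h,$$

and Theorem 3 proves the first assertion. Part 1 follows from part 1 of Proposition 1 and the convexity of the compatible set.

For part 2, the function $d$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$, so the required $t$ exists. By (A12), $\ell\omega(t)-t=\mathbb E\bar\lambda$. This is positive, because $\lambda=-(Z+t\mathbf 1)$ whenever all coordinates of $Z+t\mathbf 1$ are negative. Hence $\kappa>0$.

Equation (6) holds with this $t$ and $\rho=1+\kappa$, so $\tau_0(1+\kappa)=\tau$. By the strict monotonicity in Proposition 1, a fixed $h\ne h_A$ is w.h.p. compatible if $|1-h_A/h|<\kappa$, and w.h.p. incompatible if $|1-h_A/h|>\kappa$. Since the compatible set is an interval, its endpoints converge as stated. $\square$

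## References

1. Yang, J.; Benyamin, B.; McEvoy, B.P.; et al. Common SNPs explain a large proportion of the heritability for human height. *Nat. Genet.* **2010**, *42*, 565–569.
2. Speed, D.; Hemani, G.; Johnson, M.R.; Balding, D.J. Improved heritability estimation from genome-wide SNPs. *Am. J. Hum. Genet.* **2012**, *91*, 1011–1021.
3. Speed, D.; Cai, N.; et al. Reevaluation of SNP heritability in complex human traits. *Nat. Genet.* **2017**, *49*, 986–992.
4. Jiang, J.; Li, C.; Paul, D.; Yang, C.; Zhao, H. On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Stat.* **2016**, *44*, 2127–2160.
5. Shen, X.; Lu, Q. Consistency of restricted maximum likelihood estimators in high-dimensional kernel linear mixed-effects models with applications in estimating genetic heritability. *Mathematics* **2025**, *13*, 2363.
6. El Karoui, N. The spectrum of kernel random matrices. *Ann. Stat.* **2010**, *38*, 1–50.
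7. Chen, X.; Kutyniok, G.; Okoudjou, K.A.; Philipp, F.; Wang, R. Measures of scalability. arXiv:1406.2137.
8. Fengler, A.; Jung, P. On the restricted isometry property of centered self Khatri–Rao products. arXiv:1905.09245.
9. Chen, Z.; Sohrabi, F.; Liu, Y.-F.; Yu, W. Phase transition analysis for covariance based massive random access with massive MIMO. arXiv:2003.04175.
10. Luo, S.; Ma, J.; Xu, C.; Wang, X. Precise analysis of covariance identifiability for activity detection in grant-free random access. arXiv:2406.01138.
11. Bandeira, A.S.; Maillard, A. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.
12. Misiakiewicz, T.; Wen, G.G. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
13. de la Cerda, S.; Potechin, A.; Tulsiani, M.; Xu, J. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
14. Koehler, F.; Sohn, Y. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
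15. Wen, G.G.; Hu, H.; Lu, Y.M.; Fan, Z.; Misiakiewicz, T. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.
16. Montanari, A.; Saeed, B. Universality of empirical risk minimization. In *Proceedings of the Conference on Learning Theory*, 2022.
17. Gordon, Y. Some inequalities for Gaussian processes and applications. *Isr. J. Math.* **1985**, *50*, 265–289.
18. Thrampoulidis, C.; Oymak, S.; Hassibi, B. Regularized linear regression: A precise analysis of the estimation error. In *Proceedings of the Conference on Learning Theory*, 2015.
19. Adamczak, R.; Litvak, A.E.; Pajor, A.; Tomczak-Jaegermann, N. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.* **2011**, *34*, 61–88; arXiv:0904.4723.
20. Rudelson, M.; Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **2013**, *18*, no. 82.
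21. Amelunxen, D.; Lotz, M.; McCoy, M.B.; Tropp, J.A. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference* **2014**, *3*, 224–294.
22. Bulik-Sullivan, B.K.; Loh, P.-R.; Finucane, H.K.; et al. LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nat. Genet.* **2015**, *47*, 291–295.
23. Wendel, J.G. A problem in geometric probability. *Math. Scand.* **1962**, *11*, 109–111.
24. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
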